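# On Uniformly Dominating the Oracle Lower Confidence Band for the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ponomarev and Semenova (2024) construct data-generating processes (DGPs) under which a fixed suboptimal policy yields a better estimator and a tighter lower confidence band (LCB) for the optimal welfare than the oracle efficient procedure. We strengthen dominance at selected DGPs to dominance at every DGP in a nonparametric class. Under a smooth version of the margin assumption, one feasible estimator has smaller mean squared error than the oracle throughout the class. One feasible LCB is tighter on average throughout the class and has finite-sample coverage. Both gains are of first order when treatment effects are a large multiple of $N^{-1/2}$. For fixed effects, the LCB gain exceeds that of every fixed-policy band by a power of $N$. Matching bounds, valid for all estimators and all LCBs, show that the rates are optimal.

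**Keywords:** optimal welfare, lower confidence band, margin assumption, uniform dominance, second-order efficiency

## 1 Introduction

When the best treatment policy is unique, its welfare has the same efficiency bound whether or not that policy is known (Luedtke and van der Laan, 2016). An oracle who knows the policy is therefore the usual benchmark for inference. Ponomarev and Semenova (2024), henceforth PS, show that this benchmark can be beaten. Their Theorem 1 gives a sequence of DGPs, with a binary covariate and unequal variances, along which evaluating the "treat everyone" policy improves on the oracle at first order. Their Theorem 2 bounds the gain of any fixed-policy band by $O(N^{-(1+\delta)/2})$ under a margin assumption with exponent $\delta$. The 2025 revision shows that this rate is tight for all $\delta$. In these results the competing policy is matched to the DGP, and at other DGPs its estimator is inconsistent for the optimal welfare.

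This note shows that a single data-driven procedure can beat the oracle at all DGPs in a nonparametric class. Let $\eta$ be the unknown scale of the treatment effects, and let $\beta$ measure the smoothness of their distribution near zero. Once $N\eta^2$ exceeds a constant, our band improves on the oracle by at least a constant multiple of
$$N^{-1/2}(N\eta^2)^{-\delta/(2+2\beta)}.$$
The gain is of first order when $\eta\asymp N^{-1/2}$. For fixed $\eta$, its exponent approaches $-1/2$ as $\beta$ grows. We prove that no valid band attains a better rate, and we obtain parallel results for the mean squared error (MSE).

The construction smooths the maximum in the definition of welfare and then debiases, as in Chen, Austern, and Syrgkanis (2023), Park (2024), and Whitehouse, Chen, Austern, and Syrgkanis (2026). The last paper attains the efficiency bound when the optimal policy is unique. Xu and Guo (2025) use adaptive smoothing to lower the variance under exact ties, which our assumptions exclude. That smoothing a discontinuous influence function can lower its variance is a classical idea (Reiss, 1981; Golubev and Levit, 1996; Kozek and Jersky, 2013; Kaplan and Sun, 2017). Here the discontinuity lies on an unknown surface. We show that the reduction survives the cost of estimating that surface, and we determine its optimal order.

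Section 2 describes the model and the procedures, Section 3 presents the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Setup

### 2.1 Assumptions

We observe $N$ i.i.d. copies of $Z=(X,D,Y)$, with covariates $X\in[0,1]^p$, treatment $D\in\{0,1\}$, and outcome $Y=Y(D)$. Let $m_d(x)$ and $\sigma^2(d,x)$ be the mean and variance of $Y$ given $D=d$ and $X=x$. Write $\pi_1(x)=\pi(x)=P(D=1\mid X=x)$ and $\pi_0=1-\pi$. Set
$$\tau=m_1-m_0,\qquad m^*=\max(m_0,m_1),\qquad v_d=\sigma^2(d,\cdot)/\pi_d .$$
The first-best policy is $G^*=\{\tau>0\}$. Let $v^*$ equal $v_1$ on $G^*$ and $v_0$ elsewhere. The optimal welfare and its efficiency bound are
$$W^*=\mathbb E[m^*(X)],\qquad \sigma_*^2=\operatorname{Var}(m^*(X))+\mathbb E[v^*(X)].$$

Fix $M>0$, $\kappa\in(0,1/2)$, $K\ge1$, $\delta>0$, $\beta\ge0$, and an integer $s\ge0$. The scale $\eta\in(0,1]$ may depend on $N$.

**Assumption 2.1** (Unconfoundedness and regularity). *We have $(Y(1),Y(0))\perp D\mid X$ and $|Y|\le M/2$. For all $d$ and $x$, $\kappa<\pi(x)<1-\kappa$ and $\sigma^2(d,x)\ge1/K$.*

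**Assumption 2.2** (Smooth margin). *Let $H(t)=P(|\tau(X)|\le\eta t)$. There is a function $q(t)=\sum_{0\le j<\beta}q_jt^{\delta+j}$, with $j$ ranging over integers, such that*
$$K^{-1}t^\delta\le H(t)\le Kt^\delta,\qquad |H(t)-q(t)|\le Kt^{\delta+\beta},\qquad t\in[0,1].$$

The upper bound on $H$ is the usual margin assumption, and it makes the optimal policy unique. The lower bound says that the exponent $\delta$ is exact. The expansion adds nothing when $\beta=0$. For integer $\beta\geq 1$, the assumption holds with $\delta=1$ and some $K$ if $\tau(X)/\eta$ has a positive density with $\beta$ bounded derivatives near zero.

**Assumption 2.3** (Smooth regressions). *We have $\|m_0\|_{C^s}\le K$ and $\|\tau/\eta\|_{C^s}\le K$, where $\|\cdot\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $s$.*

Let $\mathcal P(\eta,K)$ be the class of DGPs satisfying these three assumptions. The law of $X$ is otherwise unrestricted. Define the effective sample size and two rates by
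$$n=N\eta^2,\qquad \rho_M=n^{-\delta/(2+\delta+2\beta)},\qquad \rho_L=n^{-\delta/(2+2\beta)}.$$
Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. All constants, including $c,C>0$ and those in $O(\cdot)$, depend only on $(M,\kappa,K,\delta,\beta,s,p,\alpha)$.

### 2.2 Estimators and Lower Confidence Bands

Let $\psi_d=m_d(X)+1\{D=d\}(Y-m_d(X))/\pi_d(X)$. The oracle knows $G^*$, the nuisance functions, and $\sigma_*$. It reports
$$\widehat W_{G^*}=\frac1N\sum_{i=1}^N\big[\psi_1(Z_i)1\{X_i\in G^*\}+\psi_0(Z_i)1\{X_i\notin G^*\}\big],\qquad LCB_{G^*}=\widehat W_{G^*}-\frac{z\sigma_*}{\sqrt N}.$$
Its MSE is $\sigma_*^2/N$. Its band has mean $W^*-z\sigma_*/\sqrt N$, which is the benchmark in the LCB gap criterion of PS.

We compare bands by their means and by their expected excess length,
$$EL(LCB)=\mathbb E[(W^*-LCB)_+].$$
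The second criterion is needed for optimality statements, since the mean of a band can be inflated at will on the event of non-coverage.

Our procedures use a Lipschitz function $k:[0,\infty)\to\mathbb R$, constructed in Lemma A.3. It vanishes on $[1,\infty)$ and satisfies
$$k(0)=1/2,\qquad \int_0^1k(u)u^{\delta+j}\,du=0\quad\text{for integers }0\le j<\beta. \tag{1}$$
Given a bandwidth $h$, replace $t_+$ by the continuously differentiable function
$$F(t)=t_++\eta h\int_{|t|/(\eta h)}^\infty k(u)\,du .$$

A small pilot sample of size $N_1$ provides estimates $\widehat\tau$, $\widehat m_d\in[-M/2,M/2]$, and $\widehat\pi\in[\kappa,1-\kappa]$. Let $\widehat\psi_d$ be $\psi_d$ with these estimates substituted, and define
$$\widehat\psi=\widehat\psi_0+F(\widehat\tau)+F'(\widehat\tau)\big(\widehat\psi_1-\widehat\psi_0-\widehat\tau\big). \tag{2}$$
Let $\widehat W_h$ and $\widehat\sigma_h^2$ be the empirical mean and variance of $\widehat\psi$ over the other $N_2=N-N_1$ observations. For a small constant $\lambda>0$, set
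$$LCB_h=\widehat W_h-(z+\lambda h^\delta)\,\widehat\sigma_h/\sqrt{N_2}. \tag{3}$$
The unknown $\eta$ is replaced by the result of a preliminary search, described in Appendix A.2.

## 3 Theoretical Results

### 3.1 Uniform Dominance

The first theorem concerns experiments, where the propensity score is known. Remark 2 covers observational data.

**Theorem 1** (Uniform dominance). *Suppose that $\pi$ is known and*
$$2s(\beta-2\delta)>p(2+\delta+\beta). \tag{4}$$
*There are constants $c,n_0>0$, an estimator $\widehat W$, and a band $LCB$, none depending on $\eta$, with the following properties. For all $N$ and $\eta\in(0,1]$ with $N\eta^2\ge n_0$, and for every $P\in\mathcal P(\eta,K)$:*

1. *The estimator satisfies*
$$MSE(\widehat W)\le MSE(\widehat W_{G^*})-cN^{-1}\rho_M .$$
2. *The band satisfies $P(LCB\le W^*)\ge1-\alpha$, and*
$$\mathbb E[LCB-LCB_{G^*}]\ge cN^{-1/2}\rho_L,\qquad EL(LCB)\le EL(LCB_{G^*})-cN^{-1/2}\rho_L .$$

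Condition (4) holds for any $s>p/2$ once $\beta$ is large enough.

To compare with Theorem 1 of PS, fix $\bar n>n_0$ and consider all scales with $n_0\le N\eta^2\le\bar n$. Then $\rho_M$ and $\rho_L$ are bounded away from zero. The MSE falls by a fixed proportion, and the expected band rises by a multiple of $N^{-1/2}$. Both forms of first-order dominance thus hold simultaneously at every DGP in these classes, with no good policy supplied in advance.

The rates come from a bias-variance trade-off. A share of order $h^\delta$ of the population has $|\tau|\le\eta h$. For these people, the score (2) uses outcomes from both arms, which lowers its variance by order $h^\delta$. Randomizing their treatment would cost welfare of order $\eta h^{1+\delta}$. The moment conditions (1) reduce the bias to order $\eta h^{1+\delta+\beta}$. Equating this bias with $N^{-1/2}h^\delta$ gives $h^\delta\asymp\rho_L$. Equating its square with $N^{-1}h^\delta$ gives $h^\delta\asymp\rho_M$.

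### 3.2 Optimality under the Margin Assumption

We next ask whether another method could gain more. The competitor may be any function of the data and may know $\eta$ and $\pi$.

**Theorem 2** (Optimal order of dominance). *Suppose that $\delta<1+\beta$ and $s\le1+\beta$. There are constants $K'\ge K$, $C$, and $n_0$ such that the following holds whenever $N\eta^2\ge n_0$. Let $P\in\mathcal P(\eta,K)$ satisfy $\|v_d\|_{C^s}\le K$ for $d=0,1$. Let $\mathcal Q$ consist of the members of $\mathcal P(\eta,K')$ with the same propensity score as $P$.*

1. *For every estimator $\widetilde W$, there is a $Q\in\mathcal Q$ with*
$$MSE_Q(\widetilde W)\ge MSE_Q(\widehat W_{G^*})-CN^{-1}\rho_M .$$
2. *Every band $\widetilde L$ with coverage at least $1-\alpha$ on $\mathcal Q$ satisfies*
$$EL_P(\widetilde L)\ge EL_P(LCB_{G^*})-CN^{-1/2}\rho_L .$$

Theorem 1 also applies with $K'$ in place of $K$. Under the conditions of both theorems, the largest gains that can be guaranteed over $\mathcal P(\eta,K')$ therefore have exact orders $N^{-1}\rho_M$ and $N^{-1/2}\rho_L$. Part 2 holds at the given $P$, so even a band designed for that DGP cannot improve on our rate.

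### 3.3 Implications and Open Questions

Remarks 1 and 2 compare our gains with those of fixed policies. Remark 3 discusses the role of smoothness, and Remark 4 lists what remains open.

**Remark 1** (Unequal variances are not needed). Let $W_G$ and $\sigma_G^2$ be the welfare and efficiency bound of a policy $G$. If $v_0=v_1$, then $\sigma_*^2-\sigma_G^2\le2M(W^*-W_G)$. The gap
$$\Delta_G=N^{-1/2}z(\sigma_*-\sigma_G)-(W^*-W_G)$$
studied by PS is then nonpositive for all $G$ once $N\ge4M^2z^2K$. Theorem 1 still gives first-order dominance.

For an example, take $\pi=1/2$, $m_0=0$, $\tau(x)=\eta(x_1-1/2)$, and symmetric errors $\pm1/2$. Give the first covariate a density proportional to $|x_1-1/2|^{\delta-1}$, so that $H(t)=\min\{(2t)^\delta,1\}$. With $M=2$ and $K$ large, this DGP lies in $\mathcal P(\eta,K)$ for every $\eta$. It also has the smooth variances required in Theorem 2.

**Remark 2** (Observational data and generic learners). Lemma A.5 requires neither Assumption 2.3 nor a known propensity score. Fix a DGP satisfying Assumption 2.1 under which $\tau(X)$ has a positive, infinitely differentiable density near zero. Suppose that the first-stage errors defined before (A.1) are $O(N_1^{-1/4-\gamma})$ for some $\gamma>0$.

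Take $\eta=\delta=1$, and let $h\asymp N^{-1/(2+2\beta)}$ and $\varepsilon$ be as in Lemma A.5(2). With $N_1=\lfloor\varepsilon hN/2\rfloor$, the squared errors are $O((Nh)^{-1/2-2\gamma})$. This is $o(N^{-1/2}h^2)$ for large $\beta$, so (A.1) holds for large $N$. Hence, for any $\gamma'>0$, a feasible band gains at least $N^{-1/2-\gamma'}$. Fixed-policy bands gain only $O(N^{-1})$ at the same DGP.

**Remark 3** (The role of smoothness). Our coverage guarantee holds on $\mathcal P(\eta,K)$, whereas fixed-policy bands are asymptotically valid without a margin assumption. A restriction of this kind cannot be avoided in general. Take $s=\beta=0$, $\delta<1$, and $\eta$ fixed in Theorem 2. It shows that a band valid under the margin assumption alone gains at most $O(N^{-(1+\delta)/2})$ in excess length. At these DGPs, the rate in Theorem 2 of PS thus extends from fixed-policy bands to all valid bands.

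**Remark 4** (Open questions). The tuning depends on the class constants, including $\delta$, $\beta$, and $K$. We have not optimized $c$ or $n_0$, and we make no claim when $N\eta^2<n_0$. Condition (4) is sufficient, but we do not know the weakest condition under which the optimal rates are feasible.

## 4 Conclusion

Under a smooth margin assumption, feasible procedures improve on the oracle estimator and band throughout a nonparametric model. The improvement is of first order for weak treatment effects and decays polynomially in the effective sample size. Its rate cannot be improved by any estimator or valid band.

## A Proofs

Section A.1 collects auxiliary results. Sections A.2 and A.3 prove Theorems 1 and 2.

We write $\|\cdot\|$ for the $L^2(P_X)$ norm, $\theta=\tau/\eta$, and $U=|\theta(X)|/h$. Assumption 2.1 gives $\underline v\le v_d\le\bar v$, with $\underline v=1/K$ and $\bar v=M^2/(4\kappa)$. The polynomial $q(t)/t^\delta$ is bounded by $2K$ on $(0,1]$, so $|q_j|\le C$.

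### A.1 Auxiliary statements

**Lemma A.1** (Normal approximations). *Consider $m$ i.i.d. variables bounded by $C$, with variance $\varsigma^2\ge c$ and empirical variance $\widehat\sigma^2$. The law of their standardized mean is within $O(m^{-1/2})$ of $N(0,1)$ in Kolmogorov distance and in Wasserstein-1 distance. The same Kolmogorov bound holds for the studentized mean. Moreover, $\mathbb E(\widehat\sigma^2-\varsigma^2)^2=O(1/m)$.*

The first three claims follow from the Berry–Esseen theorem, Goldstein (2010), and Bentkus and Götze (1996), respectively. The last follows from boundedness.

**Lemma A.2** (Mourtada, Vaškevičius, and Zhivotovskiy, 2021, Theorem 1). *Let $|\Gamma|\le B$ and $f(x)=\mathbb E[\Gamma\mid X=x]$. Let $\widehat f$ be the minimum-norm least squares fit over a finite-dimensional linear space $\mathcal F$, based on $m$ observations and truncated to $[-B,B]$. For any law of $X$,*
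$$\mathbb E\|\widehat f-f\|^2\le\inf_{g\in\mathcal F}\|g-f\|^2+8B^2\dim(\mathcal F)/(m+1).$$

Moving weight $y$ from the optimal arm to the other arm lowers the conditional variance of the score by
$$V(y)=2yv^*-y^2(v_0+v_1).$$
The next lemma finds one kernel that makes this reduction positive on average for all admissible variance functions.

**Lemma A.3** (Kernel). *There are a constant $c_k>0$ and a Lipschitz function $k$, vanishing on $[1,\infty)$ and satisfying (1), such that $\mathbb E[V(k(U))]\ge c_kh^\delta$ for all $h\in(0,1]$ and all DGPs satisfying Assumptions 2.1–2.2.*

*Proof.* **Step 1.** Let $y_0=\underline v/(2\bar v)\le1/2$. Then $V(y)\ge y\underline v$ on $[0,y_0]$, and $V(y)\ge-\bar v/2$ on $[0,1/2]$.

For $a'\in(0,1/2)$, let $k_0$ interpolate linearly between the points $(0,1/2)$, $(a',y_0)$, $(1/2,y_0)$, and $(1,0)$, and let it vanish afterwards. For any $a\in(0,1]$,
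$$
\begin{aligned}
\mathbb E[V(k_0(U/a))]&\ge y_0\underline v\,H(ah/2)-(y_0\underline v+\bar v/2)H(aa'h)\\
&\ge(ah)^\delta\big[y_0\underline v\,2^{-\delta}/K-(y_0\underline v+\bar v/2)K(a')^\delta\big].
\end{aligned}
$$
Fix $a'$ small enough that the bracket is positive.

**Step 2.** The functions $u^{\delta+j}$, $0\le j<\beta$, are linearly independent on $[1/2,1]$. Hence there are Lipschitz functions $f_j$, supported on that interval, with $\int f_i(u)u^{\delta+j}du=1\{i=j\}$. Define
$$k(u)=k_0(u/a)-\sum_{0\le j<\beta}f_j(u)\int_0^ak_0(w/a)w^{\delta+j}dw .$$
This function satisfies (1), and $|k(u)-k_0(u/a)|\le Ca^{1+\delta}1\{u\le1\}$. Therefore
$$\mathbb E[V(k(U))]\ge(ca^\delta-Ca^{1+\delta})h^\delta .$$
A small fixed $a$ gives the claim. ∎

### A.2 Proof of Theorem 1

We first treat $\eta$ as known and allow arbitrary first-stage estimators. Define
$$r_\tau^4=\mathbb E\|\widehat\tau-\tau\|^4,\qquad r_m^4=\max_d\mathbb E\|\widehat m_d-m_d\|^4,\qquad r_\pi^4=\mathbb E\|\widehat\pi-\pi\|^4 .$$
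For $h,\varepsilon\in(0,1/2]$, consider the conditions
$$r_\tau^2\le\varepsilon\eta^2h^{2+\delta+\beta},\qquad r_\pi r_m\le\eta h^{1+\delta+\beta},\qquad \frac{N_1}N+N^{-1/2}+r_\pi+r_m^2\le\varepsilon h^\delta. \tag{A.1}$$
Let $W^*+b$ and $\varsigma^2$ be the mean and variance of $\widehat\psi$ given the pilot sample.

**Lemma A.4** (Bias and variance). *Under Assumptions 2.1–2.2 and (A.1), we have $|\widehat\psi|\le C$, $\varsigma^2\ge\kappa/(2K)$, and*
$$(\mathbb Eb^2)^{1/2}\le C\eta h^{1+\delta+\beta},\qquad \mathbb E\varsigma^2\le\sigma_*^2-(c_k-C\sqrt\varepsilon-Ch)h^\delta .$$
*The constants do not depend on $h$ or $\varepsilon$.*

*Proof.* **Step 1 (Preliminaries).** For $t\ne0$,
$$F'(t)=1\{t>0\}-\operatorname{sign}(t)\,k(|t|/(\eta h)).$$
Because $k(0)=1/2$, the function $F'$ is bounded and Lipschitz on $\mathbb R$, with Lipschitz constant $C/(\eta h)$. Since $F(t)=t_+$ for $|t|\ge\eta h$, we also have $|F(t)-tF'(t)|\le C\eta h$.

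Put $\widehat g_1=F'(\widehat\tau)$ and $\widehat g_0=1-\widehat g_1$. Then
$$\widehat\psi=\sum_d\widehat g_d\widehat\psi_d+F(\widehat\tau)-\widehat\tau F'(\widehat\tau),$$
which is bounded. Conditionally on the pilot,
$$\mathbb E[\widehat\psi\mid X]=m^*+\{F(\tau)-\tau_+\}+R_1+R_2, \tag{A.2}$$
where
$$R_1=F(\widehat\tau)+F'(\widehat\tau)(\tau-\widehat\tau)-F(\tau),\qquad R_2=\sum_d\widehat g_d(\widehat m_d-m_d)(1-\pi_d/\widehat\pi_d).$$

**Step 2 (Bias).** By Fubini's theorem and (1),
$$\mathbb E[F(\tau)-\tau_+]=\eta h\int_0^1k(u)\{H(hu)-q(hu)\}\,du=O(\eta h^{1+\delta+\beta}).$$
The remainders satisfy
$$\int(|R_1|+|R_2|)\,dP_X\le\frac{C\|\widehat\tau-\tau\|^2}{\eta h}+C\|\widehat\pi-\pi\|\sum_d\|\widehat m_d-m_d\| .$$
By (A.1), the root mean square of the right side is $O(\eta h^{1+\delta+\beta})$. This proves the bias bound.

**Step 3 (Estimated weights).** Let $e=|\widehat\tau-\tau|/(\eta h)$, so that $\mathbb Ee^2\le\varepsilon h^\delta$. If $U>2$ and $e\le1$, then $F'(\widehat\tau)=F'(\tau)$. Hence
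$$\mathbb E|F'(\widehat\tau)-F'(\tau)|\le C\,\mathbb E[e1\{U\le2\}+e^2]\le C\sqrt\varepsilon\,h^\delta,$$
by the Cauchy–Schwarz inequality and $H(2h)\le Ch^\delta$.

**Step 4 (Variance).** Given the pilot, the law of total variance splits $\varsigma^2$ into three terms.

The first is the mean of
$$\operatorname{Var}(\widehat\psi\mid X,D),\qquad\text{namely}\qquad \int\sum_d\widehat g_d^2\,v_d\,(\pi_d/\widehat\pi_d)^2\,dP_X .$$
It is at least $\kappa/(2K)$, since $\widehat g_0^2+\widehat g_1^2\ge1/2$. At the true $\tau$ and $\pi$, the integrand equals $v^*-V(k(U))$. By Step 3 and Lemma A.3, the expectation of this term is at most
$$\mathbb Ev^*-c_kh^\delta+C\sqrt\varepsilon h^\delta+Cr_\pi .$$

The second is the mean of $\operatorname{Var}(\mathbb E[\widehat\psi\mid X,D]\mid X)$. The inner expectation depends on $D$ only through $\sum_d\widehat g_d(\widehat m_d-m_d)1\{D=d\}/\widehat\pi_d$. This term therefore has expectation at most $Cr_m^2$.

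The third is the variance of (A.2). For bounded variables, the difference of variances is at most a constant times their $L^1$ distance. We have $|F(\tau)-\tau_+|\le C\eta h1\{U\le1\}$, and $R_1,R_2$ were bounded in Step 2. This term therefore has expectation at most $\operatorname{Var}(m^*)+Ch^{1+\delta}$.

Summing the three bounds and using (A.1) finishes the proof. ∎

Let $\ell=\int_0^\infty\Phi(z-t)\,dt$, the mean of the positive part of an $N(z,1)$ variable. Lemma A.1 gives
$$\sqrt N\,EL(LCB_{G^*})=\ell\sigma_*+O(N^{-1/2}). \tag{A.3}$$

**Lemma A.5** (Dominance at a known scale). *There are positive constants $c_0,\varepsilon,\lambda,c$ such that the following holds under Assumptions 2.1–2.2 when $n\ge1$.*

1. *If (A.1) holds with $h=c_0n^{-1/(2+\delta+2\beta)}$, then $N\cdot MSE(\widehat W_h)\le\sigma_*^2-c\rho_M$.*
2. *If (A.1) holds with $h=c_0n^{-1/(2+2\beta)}$, then $P(LCB_h>W^*)\le\alpha-c\rho_L$, and*
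$$\sqrt N\,\mathbb E[W^*-LCB_h]\le z\sigma_*-c\rho_L,\qquad \sqrt N\,EL(LCB_h)\le\ell\sigma_*-c\rho_L .$$

*Proof.* Restrict $c_0$ and $\varepsilon$ so that Lemma A.4 gives $\mathbb E\varsigma^2\le\sigma_*^2-c_kh^\delta/2$. Then $\mathbb E\varsigma\le\sigma_*-ch^\delta$. In Steps 1–3, the constants do not depend on $c_0,\varepsilon,\lambda\in(0,1/2]$.

**Step 1 (MSE).** With the first bandwidth, $N\mathbb Eb^2\le Cnh^{2+2\delta+2\beta}\le Cc_0h^\delta$. Thus
$$N\cdot MSE(\widehat W_h)=\frac N{N_2}\mathbb E\varsigma^2+N\mathbb Eb^2\le\sigma_*^2-\{c_k/2-C(c_0+\varepsilon)\}h^\delta .$$

**Step 2 (Coverage).** With the second bandwidth, $\sqrt N\,\mathbb E|b|\le Cc_0h^\delta$. Apply Lemma A.1 conditionally on the pilot. The event $\widehat\sigma_h<\varsigma/2$ has probability $O(1/N)$. Outside this event, $LCB_h>W^*$ implies
$$\sqrt{N_2}\,(\widehat W_h-W^*-b)/\widehat\sigma_h>z+\lambda h^\delta-C\sqrt N|b| .$$
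Since $\Phi$ is Lipschitz, averaging over the pilot gives
$$P(LCB_h>W^*)\le\alpha-\{\phi(z+1)\lambda-C(c_0+\varepsilon)\}h^\delta .$$

**Step 3 (Length).** Write $\sqrt{N_2}(W^*-LCB_h)=\Xi+z\varsigma+R$, where
$$\Xi=\sqrt{N_2}(W^*+b-\widehat W_h),\qquad R=-\sqrt{N_2}\,b+z(\widehat\sigma_h-\varsigma)+\lambda h^\delta\widehat\sigma_h .$$
We have $\mathbb E\Xi=0$. By Lemma A.1 and the bias bound,
$$\mathbb E|R|\le C(c_0+\varepsilon+\lambda)h^\delta,\qquad \mathbb E(\Xi+z\varsigma)_+\le\ell\,\mathbb E\varsigma+C\varepsilon h^\delta .$$
Also $\sqrt{N/N_2}\le1+C\varepsilon h^\delta$. Both $\sqrt N\,\mathbb E[W^*-LCB_h]-z\sigma_*$ and $\sqrt N\,EL(LCB_h)-\ell\sigma_*$ are therefore at most
$$-\{c-C(c_0+\varepsilon+\lambda)\}h^\delta .$$

**Step 4 (Constants).** Choose $\lambda$ small, and then choose $c_0$ and $\varepsilon$ small relative to $\lambda$. All three expressions in braces are then positive. ∎

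*Proof of Theorem 1.* Condition (4) implies $s\ge1$ and $\beta>2\delta$. In particular, $n^{-1/2}=o(\rho_L)$ as $n\to\infty$. Note also that $\rho_L\le\rho_M$.

**Step 1 (First stage at a known scale).** Take either bandwidth of Lemma A.5. Set $\widehat\pi=\pi$ and $N_1=3\lfloor\varepsilon h^\delta N/6\rfloor$. The variable
$$\Gamma=DY/\pi(X)-(1-D)Y/(1-\pi(X))$$
is bounded by $M/(2\kappa)$ and has regression function $\tau$.

Split the pilot into three equal parts. On each part, apply Lemma A.2 with piecewise polynomials of degree below $s$ on $J^p$ congruent cubes, where $J=\lceil(N_1\eta^2)^{1/(2s+p)}\rceil$. For large $n$ we have $N_1\eta^2\ge1$. By Taylor's theorem, the three errors $e_1,e_2,e_3$ then satisfy
$$\mathbb E\|e_i\|^2\le C(\eta^2J^{-2s}+J^p/N_1)\le C\eta^2(N_1\eta^2)^{-2s/(2s+p)} .$$
Let $\widehat\tau$ be the pointwise median of the three fits. At each $x$, at least two errors are as large in absolute value as that of the median. Hence $\|\widehat\tau-\tau\|^2\le\sum_{i<j}\|e_i\|\|e_j\|$, and independence gives
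$$r_\tau^2\le C\eta^2(N_1\eta^2)^{-2s/(2s+p)} .$$
Estimate $m_d$ in the same way from $1\{D=d\}Y/\pi_d(X)$, with $1$ in place of $\eta$, and truncate to $[-M/2,M/2]$. This gives $r_m^2\le CN_1^{-2s/(2s+p)}$.

Both bandwidths satisfy $n\ge(c_0/h)^{2+2\beta}$, so $N_1\eta^2\ge ch^{-(2+2\beta-\delta)}$. Condition (4) is equivalent to
$$(2+2\beta-\delta)\frac{2s}{2s+p}>2+\delta+\beta .$$
Consequently $r_\tau^2/\eta^2$ and $r_m^2$ are $o(h^{2+\delta+\beta})$ as $n\to\infty$, uniformly over the class. Also $N^{-1/2}\le n^{-1/2}=o(h^\delta)$. Thus (A.1) holds once $n$ exceeds a constant.

**Step 2 (Selecting the scale).** Put $t_0=(2K)^{-1/\delta}$, so that $P(|\theta|>t_0)\ge1/2$. Partition $[0,1]^p$ into a fixed number of cubes $A$, small enough that $\theta$ varies by at most $t_0/2$ on each. Some cube has probability at least $c$ and contains a point where $|\theta|>t_0$. Therefore
$$S:=\max_A\big|\mathbb E[\Gamma1\{X\in A\}]\big|\in[c\eta,K\eta].$$

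For $j\ge0$, let $\eta_j=2^{-j}$ and $\nu_j=N\eta_j^2$. Let $\widehat S_j$ be the sample analog of $S$ from the first $\lceil N/\sqrt{\nu_j}\rceil$ observations. We use only indices with $\nu_j\ge n_1$, where $n_1\ge16$ is a constant fixed below. Hoeffding's inequality gives
$$P(|\widehat S_j-S|\ge\eta_j/2)\le Ce^{-c\sqrt{\nu_j}}. \tag{A.4}$$
Let $\widehat j$ be the first index with $\widehat S_j\ge\eta_j$, or the last available index if there is none.

Let $j^\circ$ be the first $j\geq 0$ with $\eta_j\le S/2$. Call $j$ *good* if $j\le j^\circ$ and $\eta_j<2S$. Good indices satisfy $c\eta\le\eta_j\le2K\eta$. Changing the scale by a bounded factor preserves Assumptions 2.2–2.3 up to the value of $K$. Hence there is a constant $K_1$ with $P\in\mathcal P(\eta_j,K_1)$ for every good $j$.

Define $\widehat W$ and $LCB$ by running the known-scale procedures for $(\eta_{\widehat j},K_1)$ on the observations not used in the search. At least $N/2$ observations remain. Choose $n_1$ large enough that Step 1 applies with $K_1$ at effective sample sizes of at least $n_1/2$. Then take $n_0$ large enough that $\nu_{j^\circ}\ge n_1$.

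**Step 3 (Conclusion).** The event $\{\widehat j=j\}$ depends only on the first $\lceil N/\sqrt{\nu_j}\rceil$ observations. Conditionally on it, the remaining observations are i.i.d. from $P$. For good $j$, the search uses a fraction $O(n^{-1/2})$ of the sample. The bounds of Lemma A.5 therefore hold conditionally, with a smaller $c$ and an additional error $O(n^{-1/2})$.

For any $j$, since $\widehat\pi=\pi$,
$$\mathbb E[\widehat\psi\mid X]-m^*=F'(\widehat\tau)\tau-\tau_++F(\widehat\tau)-\widehat\tau F'(\widehat\tau).$$
Thus $|b|\le C(\eta+\eta_j)$. As the score is bounded, the conditional means of $N(\widehat W-W^*)^2$ and $\sqrt N|LCB-W^*|$ are at most $C(n+\nu_j)$.

An index can fail to be good in two ways.

- If $\eta_j\ge2S$, then $\nu_j\ge cn$, and selecting $j$ requires the event in (A.4).
- If $j>j^\circ$, then $\nu_j\le Cn$. Selecting any such index requires the event in (A.4) at $j^\circ$, where $\nu_{j^\circ}\ge cn$.

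These indices contribute at most
$$C\sum_{j:\,\nu_j\ge cn}\nu_je^{-c\sqrt{\nu_j}}+Cne^{-c\sqrt n}=O(1/n)$$
to each normalized risk and to the non-coverage probability.

All additional errors, including the one in (A.3), are $O(n^{-1/2})=o(\rho_L)$. Enlarging $n_0$ proves the theorem. ∎

### A.3 Proof of Theorem 2

We perturb $P$ in a direction close to the efficient score. Near the decision boundary, both arms are shifted equally, which preserves the margin expansion.

**Lemma A.6** (Least favorable family). *Under the conditions of Theorem 2, there are constants $h_0,c_1,K'$ with the following property. For each $h\in(0,h_0]$, there is a family $Q_u\in\mathcal Q$, indexed by $|u|\le T=c_1\eta h^{1+\beta}$, with $Q_0=P$. Its optimal welfare $W(u)$ and Fisher information $I(u)$ satisfy*
$$W'(u)=\sigma_*^2+O(h^\delta),\qquad I(u)=\sigma_*^2+O(h^\delta),\qquad \sigma_*^2(Q_u)=\sigma_*^2+O(h^\delta).$$

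*Proof.* **Step 1 (Construction).** Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_1=\chi(\theta/h)$, $\chi_0=\chi(-\theta/h)$, and $\bar\chi=\chi_0+\chi_1$. For small $h_0\le1/2$, we have $P(\bar\chi\ne1)\le Ch^\delta\le1/2$. Define
$$g_d=\chi_d+(1-\bar\chi)\frac{v_{1-d}}{v_0+v_1},\qquad \zeta=\bar\chi\Big(m^*-\frac{\mathbb E[\bar\chi m^*]}{\mathbb E\bar\chi}\Big),\qquad \xi=\sum_dg_d\frac{1\{D=d\}(Y-m_d)}{\pi_d}.$$
These functions are bounded, with $\mathbb E\zeta=0$ and $\mathbb E[\xi\mid X,D]=0$. Set
$$dQ_u/dP=(1+u\zeta)(1+u\xi). \tag{A.5}$$
Choose $c_1\le1$ so that $|u\zeta|,|u\xi|\le1/2$ and $c_1\bar v\le1/4$.

Under $Q_u$, the law of $X$ is reweighted by $1+u\zeta$, and the propensity score is unchanged. The regression functions become $m_d+ug_dv_d$. The scaled treatment effect is therefore
$$\theta_u=\theta+(u/\eta)(\chi_1v_1-\chi_0v_0).$$
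Thus $\theta_u=\theta$ where $|\theta|\le h$, and $|\theta_u-\theta|\le w:=h^{1+\beta}/4$ everywhere. In particular, the optimal policy is unchanged.

**Step 2 (Membership).** Draw the potential outcomes independently of $D$ given $X$, with the conditional laws given by $Q_u$. Since $1+u\xi\ge1/2$, the conditional variances are at least $1/(2K)$. This verifies Assumption 2.1.

The chain rule gives $\|g_dv_d\|_{C^s}\le Ch^{-s}$. Since $s\le1+\beta$, we have $|u|h^{-s}\le\eta$. Assumption 2.3 follows.

For Assumption 2.2, let $H_u(t)=Q_u(|\theta_u|\le t)$. If $t\le h/2$, only points with $|\theta|\le h$ contribute. There $\zeta=0$ and $\theta_u=\theta$, so $H_u(t)=H(t)$.

If $h/2<t\le1/2$, then $w\le t/2$ and
$$\max\{1/2,\,1-C|u|\}\,H(t-w)\le H_u(t)\le(1+C|u|)H(t+w).$$
This gives $ct^\delta\le H_u(t)\le Ct^\delta$. In this range $w+|u|\le Ct^{1+\beta}$, and $|q'|\le Ct^{\delta-1}$ on $[t/2,3t/2]$. Hence
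$$|H_u(t)-q(t)|\le C(t^{\delta+\beta}+wt^{\delta-1}+|u|t^\delta)\le Ct^{\delta+\beta}.$$
For $t>1/2$, the required bounds follow from $H_u(1/2)\le H_u(t)\le1$ and $|q|\le C$. Thus $Q_u\in\mathcal P(\eta,K')$ for a constant $K'$.

**Step 3 (Expansions).** Let $g^*$ equal $g_1$ on $G^*$ and $g_0$ elsewhere. Then
$$W(u)=\mathbb E[(1+u\zeta)(m^*+ug^*v^*)].$$
Because $P(\bar\chi\ne1)=O(h^\delta)$, both $\mathbb E[\zeta m^*]$ and $\mathbb E\zeta^2$ equal $\operatorname{Var}(m^*)+O(h^\delta)$. Likewise, both $\mathbb E[g^*v^*]$ and $\mathbb E\xi^2$ equal $\mathbb Ev^*+O(h^\delta)$.

By (A.5), $I(u)=\mathbb E\zeta^2+\mathbb E\xi^2+O(|u|)$. Since the optimal policy is unchanged, $\sigma_*^2(Q_u)=\sigma_*^2+O(|u|)$. The claims follow from $|u|\le h^{1+\beta}\le h^\delta$. ∎

*Proof of Theorem 2(1).* Take $h=n^{-1/(2+\delta+2\beta)}$, which is below $h_0$ for large $n$. Then $h^\delta=\rho_M$ and $NT^2=c_1^2/\rho_M$. Let $\mu$ be the cosine-squared prior on $[-T,T]$, whose Fisher information is $C/T^2$. The van Trees inequality (Gill and Levit, 1995) gives
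$$N\int MSE_{Q_u}(\widetilde W)\,d\mu(u)\ge\frac{\big(\int W'\,d\mu\big)^2}{\int I\,d\mu+C/(NT^2)}\ge\sigma_*^2-C\rho_M .$$
The oracle's normalized MSE under $Q_u$ is $\sigma_*^2+O(\rho_M)$, uniformly in $u$. The claim follows. ∎

*Proof of Theorem 2(2).* As in Pratt (1961), we bound the expected length by integrating a bound on the power of tests.

**Step 1 (Alternatives).** Fix $t\in(0,\log n]$. Apply Lemma A.6 with
$$h=\{C_1(1+t)/\sqrt n\}^{1/(1+\beta)},\qquad C_1=2\sqrt K/c_1 .$$
Then $T=2\sqrt K(1+t)/\sqrt N$ and $h^\delta\le C(1+t)\rho_L$. For large $n$, uniformly in $t$, we have $h\le h_0$ and $W'\ge\sigma_*^2/2$. Since $\sigma_*\ge K^{-1/2}$, some $u\in[-T,0)$ satisfies
$$W(u)=W^*-t\sigma_*/\sqrt N .$$
For this $u$, Lemma A.6 gives
$$x:=|u|\sqrt{NI(0)}=t\{1+O(h^\delta)\}\le t+C(1+t)^2\rho_L .$$

**Step 2 (Testing).** Expanding (A.5) shows that $\log(dQ_u/dP)$ is $O(|u|)$. Its mean is $-u^2I(0)/2+O(|u|^3)$ under $P$ and $u^2I(0)/2+O(|u|^3)$ under $Q_u$. Its variance is $u^2I(0)\{1+O(|u|)\}$ under both.

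Let $\Lambda$ be the log likelihood ratio of the sample, and put $\omega=C(1+t)^2/\sqrt N$. By the Berry–Esseen theorem, the law of $\Lambda/x$ is within Kolmogorov distance $\omega$ of $N(-x/2,1)$ under $P$, and of $N(x/2,1)$ under $Q_u$. For large $n$, the event
$$B=\{\Lambda/x>x/2-z+\omega/\phi(z+1)\}$$
therefore satisfies $Q_u(B)\le1-\alpha$ and $P(B)\ge\Phi(z-x)-C\omega$.

Coverage at $Q_u$ means that $Q_u(\widetilde L\le W(u))\ge1-\alpha\ge Q_u(B)$. The Neyman–Pearson lemma then gives $P(\widetilde L\le W(u))\ge P(B)$. Hence
$$P\big(W^*-\widetilde L\ge t\sigma_*/\sqrt N\big)\ge\Phi\big(z-t-C(1+t)^2\rho_L\big)-C(1+t)^2/\sqrt N .$$

**Step 3 (Integration).** Integrate over $t\in(0,\log n]$. For large $n$, the shift $C(1+t)^2\rho_L$ is at most one on this range. Its total effect is $O(\rho_L)$, because $(1+t)^2\sup_{0\le y\le1}\phi(z-t-y)$ is integrable. The omitted tail of the integral defining $\ell$ is also $O(\rho_L)$. Thus
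$$\sqrt N\,EL_P(\widetilde L)/\sigma_*\ge\ell-C\rho_L-C(\log n)^3/\sqrt N .$$
Since $N\ge n$ and $\delta<1+\beta$, the last term is $O(\rho_L)$. Comparison with (A.3) completes the proof. ∎
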